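# Forecasting without Mixing at the VC Rate for Classes of Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study forecasting from $T$ observations of an arbitrary process, with neither stationarity nor mixing. The existing general guarantees add a discrepancy term to a sequential complexity of the hypothesis set $H$, and they can be vacuous already for thresholds with $T$ bits of precision. We show that classical complexity suffices for bounded losses and finite hypothesis sets, even very large ones. Suppose that the loss class has pseudo-dimension at most $d$ and that $\log|H|\le d(T/d)^\kappa$, with $1\le\kappa\le(T/d)^{1/4}$. Then some learner has expected excess path-dependent error at most $O(\kappa)$ times the sum of the expected discrepancy and $\sqrt{d\log(eT/d)/T}$. At zero discrepancy the logarithm can be removed. These bounds follow from a general reduction of forecasting to proper i.i.d. learning. We also prove that the factor $\kappa$ on the discrepancy is optimal in the worst case, and that a restriction on size is needed: a countable class of VC-dimension two admits no uniform rate even at zero discrepancy. Our learners come from a minimax argument and are not claimed to be computationally efficient.

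**Keywords** Time series · non-stationary processes · non-mixing processes · discrepancy · VC-dimension · Rademacher complexity · fast rates · lower bounds

## 1 Introduction

A learner observes $\mathbf Z_1^T=(Z_1,\dots,Z_T)$, with values in a space $\mathcal Z$, and selects a hypothesis $\hat h\in H$ to be used at time $T+1$. Performance is measured by a loss $\ell\colon H\times\mathcal Z\to[0,1]$. For i.i.d. observations, the attainable error is controlled by the VC-dimension or the Rademacher complexity. This paper asks whether these quantities keep their role when the observations are arbitrarily dependent.

We work in the framework of Kuznetsov and Mohri (2017). The *path-dependent error* of $h$ at time $t$ and the *average discrepancy* are

$$
\mathcal L_t(h)=\mathbb E[\ell(h,Z_t)\mid \mathbf Z_1^{t-1}],\qquad
\Delta=\frac1T\sum_{t=1}^T\sup_{h\in H}|\mathcal L_t(h)-\mathcal L_{T+1}(h)|.
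$$

The learner competes with the best hypothesis for the realized path. We write

$$
\mathcal L^*=\inf_{h\in H}\mathcal L_{T+1}(h),\qquad
\mathcal E(\hat h)=\mathbb E[\mathcal L_{T+1}(\hat h)-\mathcal L^*],
$$

where the expectation includes any randomization of the learner. A small discrepancy means only that the errors of the hypotheses change little over time. The conditional distributions themselves may be mutually singular.

For independent data, discrepancy and classical complexity together give learning guarantees (Mohri and Muñoz Medina, 2012). Guarantees for non-stationary data with classical complexities are also available under mixing (Kuznetsov and Mohri, 2017; Hanneke and Yang, 2019; Brock and Nagler, 2026). For the path-dependent error, Theorem 3 of Kuznetsov and Mohri (2017) uses $\varphi$-mixing, the discrepancy, and the *sequential* Rademacher complexity of Rakhlin et al (2015). Kuznetsov and Mohri (2015, 2016, 2020) removed the mixing assumption, but retained a sequential complexity or an on-line regret. For classification this is a severe restriction: thresholds on $2^T$ points have VC-dimension one, yet their sequential Rademacher complexity is bounded away from zero.

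Other work recovers VC bounds without mixing by restricting the conditional distributions themselves. It assumes bounded densities (Haghtalab et al, 2024), few distinct conditional distributions (Wu et al, 2023), or access to a simulator (Voitovych et al, 2026). None of these conditions follows from a small discrepancy.

Our main result makes no assumption on the process. If the loss class has pseudo-dimension at most $d$, and $\log|H|\le d(T/d)^\kappa$ with $1\le\kappa\le(T/d)^{1/4}$, then a single learner satisfies

$$
\mathcal E(\hat h)\le C\kappa\left(\mathbb E[\Delta]+\sqrt{\frac{d\log(eT/d)}{T}}\right)\tag{1}
$$

for every process. For fixed $d$, this covers every VC class whose hypotheses, or whose inputs, can be written with polynomially many bits in $T$. We also obtain the optimal i.i.d. rate $\sqrt{d/T}$ for fixed $\kappa$ and zero discrepancy. For arbitrary finite $H$, we give classical Rademacher bounds and fast rates, at the cost of factors polynomial in $\log\log|H|$. To our knowledge, these are the first bounds for general classes in which discrepancy alone allows classical complexity to replace sequential complexity.

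Two lower bounds delimit these results. The coefficient of the discrepancy in (1) must grow linearly with $\kappa$. Moreover, even in VC-dimension two and at zero discrepancy, of the order of $\log\log|H|$ observations can be necessary.

The bound (1) cannot be proved by uniform convergence, since empirical risk minimization (ERM) can fail under its assumptions. We use a contraction of information instead. Suppose that specifying a good hypothesis requires $J$ nats that the learner lacks. The next $n$ observations reveal at most $J$ nats about that hypothesis, so a typical one reveals at most $J/n$. Then $m$ conditionally independent copies of that observation carry at most $mJ/n$ nats, and they suffice to run an i.i.d. learner. Hence another good hypothesis can be specified with only $mJ/n$ nats. The copies are never observed, and the argument can be repeated.

Several ingredients are borrowed. Information-theoretic analysis of Bayesian regret is due to Russo and Van Roy (2016), and Dong and Van Roy (2018) replace the optimal action by a compressed target. Bubeck et al (2015) and Lattimore and Szepesvári (2019) pass from such analyses to worst-case bounds by the minimax theorem. Candidate lists built from the labelings of a sample appear, for example, in Hopkins et al (2022). The new step is the repeated contraction by means of an i.i.d. learner.

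Section 2 develops this step, and Section 3 derives the general reduction. Sections 4 and 5 give VC rates and fast rates. Section 6 contains the lower bounds, and Appendix A states the standard results that we use. Throughout, $C$ denotes an absolute constant that may change from line to line, and logarithms are natural unless indicated otherwise.

## 2 List Learners and Information Contraction

In Sections 2–5, $H$ is finite unless stated otherwise. For a distribution $\mu$ on $\mathcal Z$, let $\mathcal L_\mu(h)=\mathbb E_{Z\sim\mu}[\ell(h,Z)]$. Functions on $H$ are extended linearly to distributions on $H$.

An *$(m,M,\epsilon)$-list learner* is a possibly randomized map from $\mathcal Z^m$ to lists of at most $M$ elements of $H$ such that, for every $\mu$,

$$
\mathop{\mathbb E}_{S\sim\mu^m}\Big[\min_{h\in\mathrm{list}(S)}\mathcal L_\mu(h)\Big]\le\min_{h\in H}\mathcal L_\mu(h)+\epsilon .
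$$

The case $M=1$ is ordinary proper i.i.d. learning. By rounding $M$ down and repeating entries, we may assume that all lists have length exactly $M$.

We need a slightly more general forecasting problem. A *scenario* consists of a filtration $\mathcal G_0\subset\dots\subset\mathcal G_T$, an adapted sequence $Z_1,\dots,Z_T$, and a random function $R\colon H\to[0,1]$. We set

$$
\mathcal L_t(h)=\mathbb E[\ell(h,Z_t)\mid\mathcal G_{t-1}],\qquad
\delta_t=\max_h|\mathcal L_t(h)-R(h)|,\qquad \Delta=\frac1T\sum_{t=1}^T\delta_t .
$$

The learner sees only $\mathcal F_t=\sigma(\mathbf Z_1^t)$. The setting of Section 1 corresponds to $\mathcal G_t=\mathcal F_t$ and $R=\mathcal L_{T+1}$.

For the rest of this section, fix a scenario with $\mathcal Z$ finite. For a random distribution $\rho$ on $H$, define

$$
\pi_t=\mathbb E[\rho\mid\mathcal F_t],\qquad I_t(\rho)=\mathbb E[\mathrm{KL}(\rho\,\|\,\pi_t)] .
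$$

This measures the information about $\rho$ that the learner still lacks at time $t$.

**Proposition 1** *Suppose that an $(m,M,\epsilon)$-list learner exists. Let $n\ge1$ and $a+n\le T$, and let $\rho$ be $\mathcal G_a$-measurable. Then there is a $\mathcal G_{a+n}$-measurable distribution $\rho'$ on $H$ such that*

$$
I_{a+n}(\rho')\le\frac mn I_a(\rho)+\log M,\qquad
\mathbb E[R(\rho')]\le\mathbb E[R(\rho)]+\epsilon+\frac2n\sum_{t=a+1}^{a+n}\mathbb E[\delta_t].
$$

The proof uses two lemmas.

**Lemma 1** *The quantity $I_t(\rho)$ lies in $[0,\log|H|]$, is non-increasing in $t$, and is convex in $\rho$. For every $\mathcal F_t$-measurable distribution $Q$ on $H$, we have $I_t(\rho)\le\mathbb E[\mathrm{KL}(\rho\|Q)]$.*

*Proof* Write $\mathrm{Ent}$ for Shannon entropy. Conditioning on $\mathcal F_t$ gives

$$
I_t(\rho)=\mathbb E[\mathrm{Ent}(\pi_t)]-\mathbb E[\mathrm{Ent}(\rho)].\tag{2}
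$$

This proves the upper bound and, by concavity of entropy, the monotonicity. Non-negativity and convexity are inherited from relative entropy, which is jointly convex. Finally, $\mathbb E[\mathrm{KL}(\rho\|Q)]=I_t(\rho)+\mathbb E[\mathrm{KL}(\pi_t\|Q)]$. □

**Lemma 2** *Suppose that an $(m,M,\epsilon)$-list learner exists, and let $\rho$ be $\mathcal G_{t-1}$-measurable. Then there is a $\mathcal G_{t-1}$-measurable $\rho^t$ such that*

$$
I_{t-1}(\rho^t)\le m\big(I_{t-1}(\rho)-I_t(\rho)\big)+\log M,\qquad
\mathbb E[\mathcal L_t(\rho^t)]\le\mathbb E[\mathcal L_t(\rho)]+\epsilon .
$$

*Proof* Write $\pi=\pi_{t-1}$. Hypotheses $g$ with $\pi(g)=0$ can be ignored, since then $\rho(g)=0$ almost surely. For the others, define the $\mathcal F_{t-1}$-measurable distributions

$$
\mu_g(z)=\frac{\mathbb E[\rho(g)\mathbf 1_{Z_t=z}\mid\mathcal F_{t-1}]}{\pi(g)},\qquad
\bar\mu=\sum_g\pi(g)\mu_g .
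$$

Here $\bar\mu$ is the law of $Z_t$ given $\mathcal F_{t-1}$, and $\pi_t(g)=\pi(g)\mu_g(Z_t)/\bar\mu(Z_t)$. Substituting in (2) yields

$$
I_{t-1}(\rho)-I_t(\rho)=\mathbb E\Big[\sum_g\pi(g)\,\mathrm{KL}(\mu_g\|\bar\mu)\Big].\tag{3}
$$

Consider two experiments. In the first, we draw $S\sim\mu_g^m$, run the list learner, and select the first entry of smallest $\mathcal L_{\mu_g}$. Let $Q_g$ be the law of the selected hypothesis. In the second, we draw $S\sim\bar\mu^m$, run the list learner, and select a uniformly random entry. Let $\bar Q$ be the resulting law. Both laws are $\mathcal F_{t-1}$-measurable.

The relative entropy between the two joint laws of the sample, the list and the selected index equals $m\,\mathrm{KL}(\mu_g\|\bar\mu)+\log M$. By data processing,

$$
\mathrm{KL}(Q_g\|\bar Q)\le m\,\mathrm{KL}(\mu_g\|\bar\mu)+\log M .\tag{4}
$$

Set $\rho^t=\sum_g\rho(g)Q_g$. By Lemma 1 and convexity,

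$$
I_{t-1}(\rho^t)\le\mathbb E[\mathrm{KL}(\rho^t\|\bar Q)]
\le\mathbb E\Big[\sum_g\rho(g)\mathrm{KL}(Q_g\|\bar Q)\Big]
=\mathbb E\Big[\sum_g\pi(g)\mathrm{KL}(Q_g\|\bar Q)\Big].
$$

The first claim now follows from (3) and (4).

For the second claim, we use that $\rho$ and $\rho^t$ are $\mathcal G_{t-1}$-measurable:

$$
\begin{aligned}
\mathbb E[\mathcal L_t(\rho^t)]
&=\mathbb E\Big[\sum_g\rho(g)\ell(Q_g,Z_t)\Big]
=\mathbb E\Big[\sum_g\pi(g)\mathcal L_{\mu_g}(Q_g)\Big]\\
&\le\mathbb E\Big[\sum_g\pi(g)\mathcal L_{\mu_g}(g)\Big]+\epsilon
=\mathbb E[\ell(\rho,Z_t)]+\epsilon
=\mathbb E[\mathcal L_t(\rho)]+\epsilon .
\end{aligned}
$$

The inequality is the guarantee of the list learner for $\mu_g$. □

*Proof (of Proposition 1)* Let $\rho'=\frac1n\sum_{t=a+1}^{a+n}\rho^t$. By Lemma 1, $I_{a+n}(\rho')\le\frac1n\sum_tI_{t-1}(\rho^t)$. The bounds of Lemma 2 telescope and give the first claim. For each $t$, replacing $\mathcal L_t$ by $R$ on both sides of the second inequality of Lemma 2 costs at most $2\mathbb E[\delta_t]$. Averaging gives the second claim. □

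## 3 Learning Bound for the Path-Dependent Error

The learner cannot in general evaluate the distributions of Section 2, since they depend on $\mathcal G_t$. It can, however, compete with one for which little information is missing.

**Lemma 3** *Fix a scenario with $\mathcal Z$ finite. Let $\rho$ be $\mathcal G_a$-measurable, $N=T-a\ge1$, and $c\in(0,1]$. There is an $\mathcal F_T$-measurable distribution $w$ on $H$ such that*

$$
\mathbb E[R(w)]\le(1+c)\mathbb E[R(\rho)]+\frac3N\sum_{t=a+1}^T\mathbb E[\delta_t]+\frac{2I_a(\rho)}{cN}.
$$

*Proof* For $t>a$, let $w_t(h)\propto\pi_a(h)\exp(-c\sum_{a<u<t}\ell(h,Z_u))$. By (A4), on almost every path,

$$
\sum_{t>a}\ell(w_t,Z_t)\le(1+c)\sum_{t>a}\ell(\rho,Z_t)+\frac2c\mathrm{KL}(\rho\|\pi_a).
$$

Both $w_t$ and $\rho$ are $\mathcal G_{t-1}$-measurable, so in expectation we may replace $\ell(\cdot,Z_t)$ by $\mathcal L_t$. Replacing $\mathcal L_t$ by $R$ then costs at most $(2+c)\mathbb E[\delta_t]$. Take $w=\frac1N\sum_{t>a}w_t$. □

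Combining Proposition 1 and Lemma 3 gives the general reduction.

**Theorem 1** *Let $H$ be finite and $\ell\in[0,1]$. Let $n_0,\dots,n_K$ be positive integers with sum at most $T/2$, and let $n_*=\min_jn_j$. Suppose that an $(m_j,M_j,\epsilon_j)$-list learner exists for each $j=1,\dots,K$, and define*

$$
J_0=\log|H|,\qquad J_j=\frac{m_j}{n_j}J_{j-1}+\log M_j .
$$

*For every $c\in(0,1]$, there is a randomized learner with values in $H$ such that, for every process,*

$$
\mathbb E[\mathcal L_{T+1}(\hat h)]\le(1+c)\mathbb E[\mathcal L^*]+\frac{4T}{n_*}\mathbb E[\Delta]+2\sum_{j=1}^K\epsilon_j+\frac{4J_K+1}{cT}.\tag{5}
$$

*In particular, there is one such that, for every process,*

$$
\mathcal E(\hat h)\le\frac{4T}{n_*}\mathbb E[\Delta]+2\sum_{j=1}^K\epsilon_j+2\sqrt{\frac{4J_K+1}{T}}.\tag{6}
$$

*Both bounds hold for all scenarios, with $R$ in place of $\mathcal L_{T+1}$.*

*Proof* Suppose first that $\mathcal Z$ is finite and that the scenario is known. Write $R^*=\min_hR(h)$. Divide the initial times into consecutive blocks of lengths $n_0,\dots,n_K$.

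For $t\le n_0$, let $g_t$ be the first minimizer of $\mathcal L_t$, so that $R(g_t)\le R^*+2\delta_t$. Let $\rho_0$ be the empirical distribution of $g_1,\dots,g_{n_0}$. It is $\mathcal G_{n_0}$-measurable, and $I_{n_0}(\rho_0)\le J_0$. Apply Proposition 1 on each of the next $K$ blocks. At time $a=\sum_jn_j$ we obtain a $\mathcal G_a$-measurable $\rho_K$ with

$$
I_a(\rho_K)\le J_K,\qquad
\mathbb E[R(\rho_K)]\le\mathbb E[R^*]+\sum_j\epsilon_j+\frac2{n_*}\sum_{t\le a}\mathbb E[\delta_t].
$$

Now apply Lemma 3, where $N\ge T/2\ge n_*$, and draw $\hat h$ from $w$. This gives

$$
\mathbb E\Big[R(\hat h)-(1+c)R^*-\frac{4T}{n_*}\Delta\Big]\le B:=2\sum_j\epsilon_j+\frac{4J_K}{cT}.\tag{7}
$$

Next, we remove the knowledge of the scenario. There are finitely many deterministic rules $f\colon\mathcal Z^T\to H$. Associate with each scenario the vector, indexed by $f$, of left-hand sides of (7) for $\hat h=f(\mathbf Z_1^T)$. By (7), each such vector has a coordinate at most $B$.

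These vectors form a bounded convex set. Indeed, two scenarios can be mixed by tossing a coin and including its outcome in $\mathcal G_0$, which leaves $\mathcal L_t$ and $\delta_t$ unchanged on each component. By the minimax theorem (A5), a single distribution over rules satisfies (7) for all scenarios.

For general $\mathcal Z$, let $\eta=n_*/(4T^2)$. Partition $\mathcal Z$ into finitely many measurable cells on which every $\ell(h,\cdot)$ varies by at most $\eta$. Replace each observation by a fixed representative of its cell, keeping the filtration and $R$. Each $\delta_t$ increases by at most $\eta$, which adds at most $1/T$ to the bound. This proves (5).

For (6), take $c=\sqrt{(4J_K+1)/T}$. If this exceeds one, then (6) is trivial. □

Since $J_j$ can decrease geometrically, about $\log\log|H|$ blocks suffice to eliminate the initial term $\log|H|$. Let

$$
\mathfrak R_m=\sup_\mu\mathbb E\Big[\max_{h\in H}\frac1m\sum_{i=1}^m\sigma_i\ell(h,Z_i)\Big]
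$$

be the classical Rademacher complexity, where the $Z_i$ are i.i.d. with law $\mu$ and the $\sigma_i$ are independent signs.

**Corollary 1** *Let $H$ be finite, $\ell\in[0,1]$, $K=\lceil\log_2(2+\log|H|)\rceil$, and $m=\lfloor T/(4K+4)\rfloor\ge1$. Suppose that some proper i.i.d. learner has expected excess error at most $\epsilon$ from $m$ examples, for every distribution. Then there is a learner such that, for every process,*

$$
\mathcal E(\hat h)\le16(K+1)\mathbb E[\Delta]+2K\epsilon+\frac5{\sqrt T}.
$$

*One can always take $\epsilon=2\mathfrak R_m$.*

*Proof* Apply (6) with $n_j=2m$ and $M_j=1$. Then $J_K\le1$ and $m\ge T/(8K+8)$. By symmetrization, ERM has expected excess error at most $2\mathfrak R_m$ on i.i.d. data. □

Two extensions apply to all our upper bounds.

First, $H$ may be infinite if it has a finite subset $H_0$ whose losses approximate those of $H$ within $\eta$ in supremum norm. Applying the bounds to $H_0$ increases $\mathcal L^*$ by at most $\eta$. It does not increase the discrepancy, the Rademacher complexity or the pseudo-dimension.

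Second, consider forecasting $s$ steps ahead, where $s$ divides $T$. The errors are then $\mathbb E[\ell(h,Z_t)\mid\mathbf Z_1^{t-s}]$ and the target time is $T+s$. Following the sub-sample selection idea of Kuznetsov and Mohri (2017), choose a residue class modulo $s$ uniformly at random. Its observations form a scenario, with the filtration generated by the full past at those times. Averaging over the residue class gives the same bounds, with $T/s$ in place of $T$ and with the $s$-step average discrepancy.

## 4 VC Rates

The *pseudo-dimension* of the loss class is the VC-dimension of the functions $f_h(z,u)=\mathbf 1_{\ell(h,z)>u}$. For binary classification with the zero-one loss, it is the VC-dimension of $H$. Assume that it is at most $d$, where $d\ge1$ is an integer.

Lists can be much more accurate than single hypotheses learned from the same sample. This allows a large contraction in each block.

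**Lemma 4** *For integers $d\le m_0\le m$, there are list learners with parameters*

$$
\text{(i)}\ \ \Big(m,\ (em/d)^d,\ \frac{Cd\log(em/d)}m\Big),\qquad
\text{(ii)}\ \ \Big(2m,\ (em_0/d)^d,\ C\sqrt{\frac dm}\Big(\frac d{m_0}\Big)^{1/8}\Big).
$$

*Proof* Attach an independent uniform $u\in[0,1]$ to each example, so that $f_h$ has mean $\mathcal L_\mu(h)$. Let $g$ minimize $\mathcal L_\mu$. The class $\{|f_h-f_g|\colon h\in H\}$ also has VC-dimension at most $d$.

For (i), list one hypothesis for each pattern of $f_h$ on the sample. The size of the list is bounded by (A1). The representative $h$ of the pattern of $g$ has $|f_h-f_g|=0$ on the sample, so (A2) bounds its expected excess error.

For (ii), partition $H$ by the patterns on the first $m_0$ examples. From each part, list an empirical minimizer of $f_h$ on $m$ further examples. Let $V$ be the part containing $g$, and let $\hat\mu_0$ and $\hat\mu$ be the empirical distributions of the two samples. Since $\hat\mu_0|f_h-f_g|=0$ on $V$, the second bound in (A3), applied to both samples, gives

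$$
\mathbb E[r]\le C\sqrt{d/m_0},\qquad\text{where } r=\max_{h\in V}\hat\mu|f_h-f_g| .
$$

The entry chosen from $V$ has excess error at most the largest deviation of $\hat\mu(f_h-f_g)$ from its mean over $h\in V$. Apply the first bound in (A3) conditionally on the first sample, and then Jensen's inequality. The expected deviation is at most $C\sqrt{d/m}\,(\mathbb E[r])^{1/4}$. □

**Theorem 2** *Let $\ell\in[0,1]$, and let the loss class have pseudo-dimension at most $d$. Suppose that*

$$
\log|H|\le d(T/d)^\kappa,\qquad 1\le\kappa\le(T/d)^{1/4},
$$

*and write $\Lambda=\log(eT/d)$. There is a learner such that, for every process,*

$$
\mathcal E(\hat h)\le C\kappa\Big(\mathbb E[\Delta]+\sqrt{d\Lambda/T}\Big).\tag{8}
$$

*There is also a learner such that, for every process,*

$$
\mathcal E(\hat h)\le C(\kappa+\log^2\Lambda)\,\mathbb E[\Delta]+C\kappa\sqrt{d/T}.\tag{9}
$$

*Proof* Let $x=T/d$. We may assume that $x$ exceeds a large absolute constant, since both bounds are otherwise trivial. Set

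$$
K=\lceil8\kappa\rceil,\qquad n=\lfloor T/(4K+4)\rfloor,\qquad m=\lceil d\Lambda\sqrt x\rceil .
$$

Use $K+1$ blocks of length $n$ and the list learner of Lemma 4(i). Since $\kappa\le x^{1/4}$,

$$
m/n\le C\Lambda x^{-1/4}\le x^{-1/8}\le1/2 .
$$

Hence $\log M_j\le d\Lambda$ and $\epsilon_j\le C/\sqrt x$, and

$$
J_K\le x^{-K/8}\,d\,x^\kappa+2d\Lambda\le3d\Lambda .
$$

As $T/n\le C\kappa$, inequality (6) gives (8).

For (9), append further blocks indexed by $i=i_0,i_0-1,\dots,4$, where $i_0=\lceil\log_2(3\Lambda)\rceil$. Block $i$ has length $n'_i=\lfloor T/(4i^2)\rfloor$, so all blocks together have length at most $T/2$. In block $i$, use Lemma 4(ii) with $m=\lfloor n'_i/8\rfloor$ and $m_0=2^id$. This is allowed because $m_0\le6d\Lambda\le m$ for large $x$.

If the information bound is at most $2^id$ before block $i$, then afterwards it is at most

$$
2^{i-2}d+(1+i\log2)d\le2^{i-1}d .
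$$

The final bound is therefore at most $8d$. The new accuracy terms sum to at most $C\sqrt{d/T}\sum_ii2^{-i/8}\le C\sqrt{d/T}$. Finally, $T/n_*\le C(\kappa+i_0^2)$, so (6) gives (9). □

For fixed $\kappa$ and zero discrepancy, (9) has the order $\sqrt{d/T}$ of the minimax rate for i.i.d. classification. For classifiers on $\{0,1\}^b$ with $b\ge2$, Sauer's lemma gives $\log|H|\le db$. Theorem 2 then applies to every class of VC-dimension $d$, provided that $b\le(T/d)^\kappa$.

The following example shows that ERM does not satisfy these bounds. Let the labels be independent fair coins. Let the inputs perform a binary search among $2^{T+1}$ thresholds, guided by the past labels. Append to each input a hint bit that equals its label with probability $3/4$. Let $H$ consist of the thresholds and the hypothesis that outputs the hint. Then $d\le2$ and $\log|H|=O(T)$.

At all times, each threshold has error $1/2$ and the hint has error $1/4$, so $\Delta=0$. Some threshold always has zero training error, whereas the hint does so with probability $(3/4)^T$. The excess error of ERM thus tends to $1/4$, while Theorem 2 gives $O(T^{-1/2})$.

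## 5 Fast Rates

The multiplicative form (5) gives faster convergence when the best error is small.

**Theorem 3** *Let $H$ be finite, $\ell\in[0,1]$, and let the loss class have pseudo-dimension at most $d$, with $1\le d\le T$. Set $K=\lceil\log_2(2+d^{-1}\log|H|)\rceil$. For every $c\in(0,1]$, there is a learner such that, for every process,*

$$
\mathbb E[\mathcal L_{T+1}(\hat h)]\le(1+c)\mathbb E[\mathcal L^*]+CK\,\mathbb E[\Delta]+C\Big(K^2+\frac1c\Big)\frac{d\log(eT/d)}T .
$$

*Proof* Let $n=\lfloor T/(2K+2)\rfloor$ and $m=\lfloor n/2\rfloor$. If $m<d$, then $T\le CKd$ and the claim is trivial. Otherwise, use $K+1$ blocks of length $n$ and Lemma 4(i). Then $\epsilon_j\le CKd\log(eT/d)/T$, and

$$
J_K\le2^{-K}\log|H|+2d\log(eT/d)\le3d\log(eT/d).
$$

The claim follows from (5). □

When $\mathcal L^*=\Delta=0$, the error is $O(dK^2\log(eT/d)/T)$. The next section shows that an error of order $\min\{1,dK/T\}$ can be unavoidable.

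## 6 Lower Bounds and the Size of the Hypothesis Set

Both lower bounds concern binary classification with the zero-one loss and noise-free labels. They hold for all randomized learners, including those that return classifiers outside $H$.

The constructions share one device. Hypotheses are indexed by points $\omega$ of a finite set $\Omega$. Inputs are pairs $(A,B)$ of subsets of $\Omega$, and $h_\omega(A,B)=\mathbf 1_{\omega\in A}$. Given a target $\omega\in A\setminus B$, to *present* $(A,B)$ is to emit either $((A,B),1)$ or $((B,A),0)$, each with probability $1/2$. The set $A$ can be read from the labeled example. The expected loss of $h_{\omega'}$ is

$$
\tfrac12\big(\mathbf 1_{\omega'\notin A}+\mathbf 1_{\omega'\in B}\big),\tag{10}
$$

which vanishes for $\omega'=\omega$. On the *null example* $((\emptyset,\emptyset),0)$, every hypothesis has loss zero.

**Theorem 4** *For all integers $r,k\ge1$, there is a class $H$ with VC-dimension at most $2r$ and $\log_2|H|=r2^k$ with the following property. For every $T$ and every learner, some process with $\Delta=\mathcal L^*=0$ satisfies*

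$$
\mathcal E(\hat h)\ge\frac3{32}\min\Big\{1,\frac{rk}T\Big\}.
$$

*There is also a single countable class of VC-dimension two such that, for every $T$ and every learner, some process with $\Delta=\mathcal L^*=0$ satisfies $\mathcal E(\hat h)\ge3/8$.*

*Proof* We first construct one copy. Let $|\Omega|=2^{2^k}$, and call $\Omega$ the cell of depth $0$. A cell of depth $j<k$ has $q^2$ points, where $q=2^{2^{k-j-1}}$. Identify it with the affine plane over $\mathbb F_q$, and call its lines cells of depth $j+1$. The components of an input are cells, singletons, or the empty set.

Any two of these sets are nested or share at most one point. If three inputs with first components $A_1,A_2,A_3$ were shattered, then $A_1\cap A_2$ would contain a point inside $A_3$ and a point outside it. So $A_1$ and $A_2$ would be nested, which contradicts shattering. The VC-dimension is thus at most two.

The process with target $\omega$ maintains a cell $V\ni\omega$, initially $\Omega$. If $V$ has depth $k$, it presents $(\{\omega\},\emptyset)$. Otherwise $|V|=q^2$, and it proceeds as follows.

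- With probability $q^{-2}$, it presents $(V,\emptyset)$.
- With the remaining probability, it draws a uniform line $A$ of $V$ through $\omega$ and a uniform line $B\ne A$ parallel to $A$. It presents $(A,B)$ and replaces $V$ by $A$.

We claim that every $h_{\omega'}$ with $\omega'\ne\omega$ has conditional error exactly $1/2$. This is immediate from (10) if $V$ has depth $k$ or if $\omega'\notin V$. Otherwise, the error is

$$
\frac12\Big(1-\frac1{q^2}\Big)\Big(\frac q{q+1}+\frac q{q+1}\cdot\frac1{q-1}\Big)=\frac12 .
$$

Hence $\Delta=\mathcal L^*=0$.

Now draw $\omega$ uniformly. As long as $V$ has depth less than $k$, the posterior of $\omega$ is uniform on $V$, because each example has the same likelihood for all targets in the new cell. With probability at least $3/4$, the next input is a pair of parallel lines. Given this input and the past, the target is equally likely to lie on either line. Every classifier therefore has conditional error at least $3/8$, averaged over the posterior.

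For general $r$, take the product of $r$ copies on disjoint input sets, with independent uniform targets. Let $p=\min\{1,rk/(2T)\}$. At each time, with probability $p$, advance a uniformly chosen copy, and otherwise emit a null example. The errors of all hypotheses remain constant in time. By Markov's inequality, each copy has been advanced fewer than $k$ times by time $T$ with probability at least $1/2$. The expected error is therefore at least $3p/16$. Some fixed target attains this average, which proves the first claim.

For the second claim, take the union of the single-copy classes over all $k$, on disjoint input sets, extending each hypothesis by zero. A shattered set lies within one component, so the VC-dimension is at most two. Two crossing lines show that it equals two. Given $T$, use the component $k=T+1$ and advance it at every step. Hypotheses from the other components have error $1/2$ at all times, so $\Delta=0$ still holds. The depth at time $T$ is less than $k$, so the error is at least $3/8$. □

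The next result shows that the discrepancy paid in the successive blocks of Theorem 1 can really accumulate.

**Theorem 5** *Let $T,K\ge1$ be integers and $0<\gamma\le1/K$. There is a class $H$ with VC-dimension at most $3K$ and $\log_2|H|\le(T+2)^K$ with the following property. For every learner, some process with $\mathcal L^*=0$ and $\Delta\le\gamma$ almost surely satisfies*

$$
\mathcal E(\hat h)\ge K\gamma/2 .
$$

*Proof* Let $N_i=(T+2)^{i-1}$ and $\Omega=\{0,1\}^{N_{K+1}}$. For each *layer* $i\le K$, cut the first $N_{i+1}$ bits of $\omega$ into $T+2$ words of $N_i$ bits, denoted by

$$
v_i,\ u_{i,1},\ \dots,\ u_{i,T+1}.
$$

Regard them as elements of the field with $q_i=2^{N_i}$ elements. A list $(a_1,b_1),\dots,(a_j,b_j)$ of pairs of field elements, with $j\le T+1$, defines the layer-$i$ set

$$
\{\omega\colon u_{i,l}=a_lv_i+b_l\text{ for all }l\le j\}.
$$

The non-null inputs are pairs of sets from a common layer, recorded together with their layer and their lists.

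Suppose that four inputs from layer $i$, with first components $A_1,\dots,A_4$, are shattered. The sets $A_1$ and $A_2$ are not nested, so their lists differ at a common position. The two equations at that position force a single value of $v_i$ on $A_1\cap A_2$. Once $v_i$ is fixed, each of $A_3$ and $A_4$ prescribes an initial segment of $(u_{i,l})_l$, so they are nested or disjoint. They cannot then realize all four patterns on $A_1\cap A_2$, a contradiction. The VC-dimension is thus at most $3K$.

The process with target $\omega$ keeps one list per layer, initially empty. At each time it selects each layer with probability $\gamma$, and it emits the null example with probability $1-K\gamma$. Suppose that layer $i$ is selected and that its list has length $j-1$. The process draws a uniform slope $a$, sets $b=u_{i,j}-av_i$, and draws $b'\ne b$ uniformly. Let $A$ and $B$ be defined by extending the list with $(a,b)$ and $(a,b')$ respectively. The process presents $(A,B)$ and appends $(a,b)$ to the list.

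To bound the discrepancy, fix $\omega'\ne\omega$, and let $\nu$ be the first bit at which they differ. Let $\alpha_i=\mathbb P(\omega'\notin A)+\mathbb P(\omega'\in B)$, conditionally on the past and on the selection of layer $i$. By (10), $\mathcal L_t(h_{\omega'})=\frac\gamma2\sum_i\alpha_i$. There are three cases.

- If $\nu>N_{i+1}$, then $\alpha_i=0$.
- If $\nu\le N_i$, then $\alpha_i=1$. This is clear if $\omega'$ violates an earlier equation in the list. Otherwise, since $v_i'\ne v_i$, the quantity $u'_{i,j}-av'_i-b$ is uniform on the field. So $\mathbb P(\omega'\notin A)=1-1/q_i$ and $\mathbb P(\omega'\in B)=1/q_i$.
- At most one layer has $N_i<\nu\le N_{i+1}$, and for that layer $\alpha_i\in[0,2]$.

Only the last case can depend on the time or on the path. Hence $\Delta\le\gamma$.

Finally, draw $\omega$ uniformly, and draw all slopes $a_{i,j}$ in advance. Let $b_{i,j}=u_{i,j}-a_{i,j}v_i$. Given the slopes, the map $\omega\mapsto(v_1,(b_{i,j})_{i,j})$ is a bijection, because $v_i$ and the intercepts of layer $i$ determine the first $N_{i+1}$ bits. The intercepts are therefore independent and uniform.

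It follows that, given the past, the selected layer and the slope, $(b,b')$ is a uniform ordered pair of distinct elements. The label of a non-null example is then a fair coin given its input and the past. Every learner errs at time $T+1$ with probability at least $K\gamma/2$, and some fixed target attains this average. □

Fix $K$ and $\gamma$, and let $T$ grow. Theorem 2 applies to this class with $d=3K$ and $\kappa=K+1$, and gives $\mathcal E(\hat h)\le CK\gamma+o(1)$. Theorem 5 gives $\mathcal E(\hat h)\ge K\gamma/2$. The coefficient of the discrepancy in (8) is thus optimal up to an absolute constant, in the worst case over classes.

## 7 Conclusion

For bounded losses and finite hypothesis sets, we reduced forecasting under arbitrary dependence to proper i.i.d. learning. When $d$ is fixed and $\log|H|$ is polynomial in the sample size, the classical VC bound holds for the expected excess path-dependent error, up to a constant factor and a constant multiple of the discrepancy. Neither mixing nor sequential complexity enters. The lower bounds show that the size of $H$ cannot be ignored, and they identify its effect on the coefficient of the discrepancy.

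Several questions remain. Our learners are not explicit, and it is unknown when their guarantees can be attained efficiently. Theorems 3 and 4 differ by a factor of order $K\log(eT/d)$. We also do not know whether the logarithmic factors in (8) and (9) can be removed simultaneously, or whether Theorem 5 holds with VC-dimension independent of $K$.

## A Review of Standard Results

In (A1)–(A3), $F$ is a finite class of $\{0,1\}$-valued functions of VC-dimension at most $d$, and $\hat\mu$ is the empirical distribution of $m\ge d\ge1$ i.i.d. points with law $\mu$.

**(A1)** The class $F$ has at most $\sum_{i\le d}\binom mi\le(em/d)^d$ patterns on $m$ points (Sauer's lemma).

**(A2)** The expectation of $\max\{\mu f\colon f\in F,\ \hat\mu f=0\}$, with $\max\emptyset=0$, is at most $Cd\log(em/d)/m$. This is the integrated form of the bound for consistent hypotheses of Blumer et al (1989).

**(A3)** For $f_0\in F$ and $r=\max_{f\in F}\hat\mu|f-f_0|$,

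$$
\mathbb E\max_{f\in F}|(\mu-\hat\mu)(f-f_0)|\le C\sqrt{d/m}\;\mathbb E[r^{1/4}],\qquad
\mathbb E\max_{f\in F}|(\mu-\hat\mu)f|\le C\sqrt{d/m}.
$$

These follow from symmetrization and Dudley's entropy integral (van der Vaart and Wellner, 1996), with the packing bound of Haussler (1995). For the first, the entropy integral is at most $C\int_0^{\sqrt r}\sqrt{d\log(e/u)}\,du\le2C\sqrt d\,r^{1/4}$, since $\log(e/u)\le1/u$.

**(A4)** Let $\ell_t\in[0,1]^H$, $c\in(0,1]$, and $w_t(h)\propto\pi(h)\exp(-c\sum_{u<t}\ell_u(h))$. For every distribution $\rho$ on $H$,

$$
\sum_t\ell_t(w_t)\le(1+c)\sum_t\ell_t(\rho)+\frac2c\mathrm{KL}(\rho\|\pi).
$$

This is the exponential weights bound of Freund and Schapire (1997) in relative entropy form. The quantity $\log\sum_h\pi(h)e^{-c\sum_t\ell_t(h)}$ is at most $-(1-e^{-c})\sum_t\ell_t(w_t)$ and at least $-c\sum_t\ell_t(\rho)-\mathrm{KL}(\rho\|\pi)$. It remains to use $c/(1-e^{-c})\le1+c\le2$.

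**(A5)** Let $D\subset\mathbb R^N$ be non-empty, bounded and convex, and suppose that $\min_iv_i\le B$ for every $v\in D$. Then some probability vector $p$ satisfies $\sum_ip_iv_i\le B$ for every $v\in D$. This is the minimax theorem for the simplex and the closure of $D$.
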